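\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\Pol}{{\cal P}}
\newcommand{\ba}{{\bf a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prf}{\noindent\underline{proof}.\ }

\begin{document}

\title{On the convergence of the Pad\'e approximants of integer data and the distribution of their poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{Abstract}
The whole diagonal sequence of Pad\'e approximants of any power series with integer coefficients and radius of convergence one is proved to converge in measure, at a geometric rate, in the unit disc. The same is proved for integer series holomorphic off a compact set of capacity one. In the disc, if the coefficients are $O(e^{k^\gamma})$ with $\gamma<1$, convergence is pointwise outside a set of Hausdorff dimension zero. The generalized eigenvalues of a pencil of nonsingular Hankel matrices, built from integer data of subexponential size, are shown to be asymptotically uniformly distributed on at most three circles. For a fixed sequence of data, only the unit circle remains along a set of orders of density one. No randomness is assumed. Stationarity, on the other hand, is shown not to force the condensed density onto the unit circle, even for a binary process.

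{\it Key words}: Pad\'e approximants; Hankel pencils; integer power series; condensed density.

{\it MSC 2000}: 41A21, 30B10, 30C15, 15B52

\section*{Introduction}
Suppose that $n=2p$ numbers $a_0,\dots,a_{n-1}$ are given, and that they are to be written as
$$a_k=\sum_{j=1}^p\gamma_j\zeta_j^k .$$
Put $U_0=(a_{i+j})$ and $U_1=(a_{i+j+1})$, $0\le i,j<p$. If the nodes $\zeta_j$ are distinct and the weights are not zero, the nodes are the generalized eigenvalues of the pencil $[U_1,U_0]$. They are also the poles of the Pad\'e approximant $r_p$ of order $p$ to
$$f(z)=\sum_{k=0}^\infty a_kz^{-k-1}.$$
In the variable $1/z$, $r_p$ is the diagonal approximant $[p,p]$ to a power series, and the region $|z|>1$ becomes the unit disc. When the data are irregular, one wants to know where the poles go and whether $r_p$ still converges to $f$.

The first question has been studied for random data, through the condensed density, which is the expected normalized counting measure of the poles. In \cite{bar05} it was proved that for complex Gaussian white noise this measure tends to the uniform measure on the unit circle. In \cite{bess} it was conjectured that the behavior of the poles does not depend on the kind of noise. In \cite{bar12} it was proved that all spherical distributions give the same condensed density, and it was stated \cite[Th.1]{bar12} that stationarity alone implies concentration on the unit circle. In \cite{dv} clustering of the Pad\'e zeros was obtained for independent coefficients with bounded densities, when the degree of the numerator is much larger than that of the denominator.

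The general answers to the second question need information on the singularities of $f$. Convergence in measure or in capacity holds when $f$ is single valued off a set of capacity zero \cite{nut,pom}, and when it has a multivalued continuation off such a set \cite{stahl}. It also holds for certain rapidly convergent sums of simple fractions \cite{gn}. Holomorphy in a disc is not enough \cite{rak,lub83}. Under that hypothesis a weaker property was proved for subsequences in \cite{lub95}.

In the following both questions are answered under an arithmetic hypothesis: the $a_k$ are integers, real or Gaussian, with $\limsup|a_k|^{1/k}\le1$. Up to a scale factor this covers every bounded signal quantized with a fixed step. It also covers the generating functions of the partitions, of the primes and of the M\"obius function. By the P\'olya--Carlson theorem \cite{carl,pol}, such an $f$ is either rational or has the unit circle as a natural boundary. Nevertheless we prove that $r_p\to f$ in measure on compact subsets of $|z|>1$. If $a_k=O(e^{k^\gamma})$ with $\gamma<1$, then
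$$\limsup_{p\to\infty}|f(z)-r_p(z)|^{1/p}\le |z|^{-1},\qquad |z|>1,$$
outside a set of Hausdorff dimension zero. For convergence in measure, the unit disc can be replaced by any compact set of capacity one with connected complement. In this class we also characterize the series for which the convergence has the exact rate of Stahl's theorem.

For the poles we prove that every limit distribution is invariant under rotations. Along a set of orders of density one, the limit distribution of the nonzero poles is carried by the unit circle. The exceptional orders cannot be removed, even for a stationary ergodic process with values $0$ and $1$. Without quantization, the condensed density of a bounded stationary process can even tend to a point mass at the origin along a subsequence. Thus \cite[Th.1]{bar12} does not hold as stated. This does not affect the results of that paper on spherical noise at fixed $n$.

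The proofs use the auxiliary polynomial method of Thue and Siegel, in the form given by Minkowski's theorem. The Pad\'e denominator itself is too large for its integrality to be of direct use. We show that if it has many zeros in the domain of $f$, then an integer polynomial of lower degree and of subexponential size satisfies almost all the Pad\'e equations exactly. Comparison with this polynomial determines the modulus of the denominator. The role of capacity one goes back to \cite{pol}. The additional circles of poles are analogous to the circles of zeros found by Edrei \cite{edrei} along the rows of the Pad\'e table.

There are two sections. The first contains the results on convergence and on the poles. The second contains examples which show the limits of these results.

\section{The Pad\'e approximants of integer data and their poles}

From now on ``integer'' means Gaussian integer, and $\Pol_d$ is the space of complex polynomials of degree at most $d$. Let $L$ be the linear functional with $L(x^k)=a_k$. For a polynomial $S$ let
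$$R_S(z)=\sum_{j\ge0}L(x^jS)\,z^{-j-1},$$
which is $Sf$ minus its polynomial part. Then $r_p=f-R_Q/Q$, where $Q$ is any nonzero element of $\Pol_p$ such that
\begin{equation}L(x^jQ)=0,\qquad 0\le j<p.\label{pade}\end{equation}
Put $H_j^{(s)}=\det(a_{s+i+l})_{0\le i,l<j}$ and $H_j=H_j^{(0)}$. The index $p$ is called normal if $H_p\ne0$. We use the following classical facts \cite{gragg}.

If $p$ is normal, one can take $Q=Q_p=\det(zU_0-U_1)$, and the $p$ zeros of $Q_p$ are the poles of $r_p$. If $p'$ is the largest normal index not exceeding $p$, then $Q_{p'}$ satisfies (\ref{pade}), so that $r_p=r_{p'}$. If $f$ is rational then $r_p=f$ for large $p$. Otherwise there are infinitely many normal indices.

Let $K$ be a compact set of logarithmic capacity one with connected complement $\Omega$. Its Green function is $g(z)=\log|z|+o(1)$, $z\to\infty$. Fix a circle $\Gamma=\{|z|=\rho_0\}$ surrounding $K$ and a compact set $X\subset\Omega$. Fix also a domain $D$ of the sphere which contains $X$ and $\{|z|\ge\rho_0\}$, and whose closure does not meet $K$. The letters $C,\alpha$ denote positive constants that depend only on these sets and may change from line to line. The parameter $\delta$ is assumed smaller than such a constant.

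Let $p\ge3$ and $\delta\ge(\log p)/p$. We call $(p,\delta)$ {\it admissible} if there are a compact set $E\supset K$, bounded by finitely many smooth curves, and a probability measure $\mu$ on $E$ with the properties below. Here $g_E\le g$ is the Green function of $E$, $\|\cdot\|$ is the norm of $L^2(\mu)$, and $T_j$ are the monic orthogonal polynomials of $\mu$.
\begin{itemize}
\item[(A1)] $g_E\ge g-\delta$ on $D$, and ${\rm dist}(z,E)\ge e^{-\delta p}$ wherever $g_E(z)\ge\delta$.
\item[(A2)] $\max_E|S|\le e^{\delta p}\|S\|$ for $S\in\Pol_{2p}$, and $\|T_j\|\le e^{\delta p}$ for $j\le 2p$.
\item[(A3)] $L$ is given by a complex measure on $E$ with integer moments and total variation at most $e^{\delta p}$.
\end{itemize}
Two cases will occur.

(a) The function $f$ is holomorphic in $\Omega$ and has integer coefficients. Given $\delta$, take a smooth neighborhood $E$ of $K$ so small that ${\rm cap}\,E<e^{\delta/3}$ and $g_E\ge g-\delta$ on $D$. Let $\mu$ be normalized arc length on $\partial E$, and write $L(S)=\frac1{2\pi i}\int_{\partial E}Sf\,dz$. Arc length has the Bernstein--Markov property, and the Chebyshev constant of $E$ is its capacity. Hence $(p,\delta)$ is admissible for all large $p$, with the same $E$ and $\mu$.

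(b) The set $K=E$ is the closed unit disc, $\mu$ is normalized arc length, and only the integers $a_0,\dots,a_{2p-1}$ are given. We set the other moments equal to zero, which does not change (\ref{pade}). Then $(p,\delta)$ is admissible as soon as $2p\,(1+\max|a_k|)\le e^{\delta p}$.

For an admissible pair we put
$$\eps=\sqrt\delta,\qquad k=\lceil\eps p\rceil,\qquad\theta=20\eps .$$
By (A2) and (A3),
\begin{equation}|L(ST)|\le e^{3\delta p}\|S\|\,\|T\|,\qquad S,T\in\Pol_{2p}.\label{bil}\end{equation}
The first lemma turns many approximate solutions of a Hankel system into one exact solution, which is integral and small.

\begin{lemm}\label{mink}
Let $(p,\delta)$ be admissible and $d,m\le2p$. Let $W\subset\Pol_d$ be a subspace of dimension $k$ such that
$$|L(ST)|\le e^{-\theta p}\|S\|\,\|T\|,\qquad S\in W,\ T\in\Pol_{m-1}.$$
Then there is a nonzero $V\in\Pol_d$ with integer coefficients such that $\|V\|\le e^{\theta p}$ and $L(x^jV)=0$ for $0\le j<m$.
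\end{lemm}

\prf Take an orthonormal basis $e_0,\dots,e_d$ of $\Pol_d$ whose first $k$ elements span $W$. Consider the symmetric convex body of all $\sum c_je_j$ with
$$|c_j|\le e^{(\theta-3\delta)p}\quad(j<k),\qquad |c_j|\le e^{-6\delta p}\quad(j\ge k).$$
Its volume is at least $\pi^{d+1}\exp\{2p[\theta k-6\delta(d+1)]\}$. The integer polynomials form a lattice of covolume $\prod_{j\le d}\|T_j\|^2\le e^{2\delta p(d+1)}$. Since $\theta k\ge20\delta p>8\delta(d+1)$, the volume exceeds $4^{d+1}$ times the covolume. By Minkowski's theorem the body contains a nonzero integer polynomial $V$.

As $d+1<p^2\le e^{2\delta p}$, we have $\|V\|\le e^{\theta p}$. By the hypothesis and (\ref{bil}),
$$|L(VT_j)|\le(d+1)e^{-3\delta p}\|T_j\|<1,\qquad j<m .$$
If $j<m$ were the first index with $L(x^jV)\ne0$, this integer would be equal to $L(VT_j)$, which is impossible. $\Box$

We need some standard estimates. Let all degrees and indices be at most $2p$. The Bernstein--Walsh inequality \cite{rans} gives
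\begin{equation}|S|\le\|S\|\,e^{jg+\delta p}\quad\mbox{on }D,\qquad S\in\Pol_j.\label{bw}\end{equation}
The function $R_S$ is the Cauchy transform of the measure $S\,dL$, so it is bounded by $e^{3\delta p}\|S\|$ on $\{g_E=\delta\}$. If $L(x^jS)=0$ for $j<m$, the maximum principle for $\log|R_S|+(m+1)g_E$ gives
\begin{equation}|R_S|\le\|S\|\,e^{-(m+1)g+C\delta p}\quad\mbox{on }D.\label{rem}\end{equation}
From $L(ST)=\frac1{2\pi i}\int_\Gamma R_ST\,dz$ and (\ref{bw}) we get
\begin{equation}|L(ST)|\le e^{C\delta p}\,\|T\|\,\max_\Gamma\left(|R_S|e^{mg}\right),\qquad T\in\Pol_m.\label{dual1}\end{equation}
By the argument that gave (\ref{rem}), the Cauchy transform of $\overline{T_j}\,d\mu$ is bounded on $D$ by $\|T_j\|e^{-jg+C\delta p}$. Integrating it against $S$ over $\Gamma$, for $j>d$, we get
\begin{equation}{\rm dist}(S,\Pol_d)\le e^{C\delta p}\max_\Gamma\left(|S|e^{-dg}\right),\label{dual2}\end{equation}
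the distance being taken in $L^2(\mu)$. Factorization into linear factors shows that every polynomial $B\ne0$ satisfies
\begin{equation}\big\|\log|B|-\log\max_\Gamma|B|\,\big\|_{L^2(X)}\le C\deg B ,\label{low}\end{equation}
where $X$ carries area measure.

We say that a function $F$, holomorphic in $D\setminus\{\infty\}$, has {\it type} $(j,\sigma)$ if
$$|F|e^{-jg}\le e^{\sigma p}\ \mbox{ on }D,\qquad \sup_{|z|\ge\rho_0}|F|e^{-jg}\ge e^{-\sigma p}.$$
In this case $w=\sigma+(jg-\log|F|)/p$ is nonnegative and superharmonic in $D$, and its infimum over $|z|\ge\rho_0$ is at most $2\sigma$. The mean value inequality along a chain of discs gives
\begin{equation}\big\|p^{-1}\log|F|-(j/p)\,g\big\|_{L^1(X)}\le C\sigma.\label{type}\end{equation}
Comparison of $w$ with the Green equilibrium potentials of compact subsets of $\{w>\eta\}$ gives
\begin{equation}{\rm cap}\{z\in X: w(z)>\eta\}\le Ce^{-\alpha\eta/\sigma}.\label{cap}\end{equation}

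The next lemma is the main step.

\begin{lemm}\label{dich}
Let $(p,\delta)$ be admissible, let $p$ be normal and put $c=\delta^{1/6}$. There is a polynomial $S=AQ_p$, with $\deg A<k$ and $\|S\|=1$, for which one of the following holds.

{\rm (I)} $S$ has type $(p+k,Cc)$.

{\rm (II)} There is a nonzero integer polynomial $V$ of degree $(1-t)p$, with $t\ge c$, such that $L(x^jV)=0$ for $j\le p-k$. Moreover, for some $\beta\le0$,
\begin{equation}\big\|p^{-1}\log|S|-\max\{g+\beta,(1-t)g\}\big\|_{L^1(X)}\le C\delta^\alpha.\label{prof}\end{equation}
In case {\rm (I)}, (\ref{prof}) holds with $t=\beta=0$. The choice of $S$, $V$ and $\beta$ does not depend on $X$.
\end{lemm}

\prf Let $W=Q_p\Pol_{k-1}$ and $d=\lfloor(1-c)p\rfloor$. By (\ref{pade}), every $S\in W$ satisfies
\begin{equation}L(x^jS)=0,\qquad j\le p-k.\label{cond}\end{equation}
Suppose that some $S\in W$ of norm one has ${\rm dist}(S,\Pol_d)\ge e^{-2\theta p}$. Then (I) follows from (\ref{bw}) and (\ref{dual2}), and (\ref{type}) gives (\ref{prof}) with $t=\beta=0$.

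Suppose now that there is no such $S$. The orthogonal projection of $W$ on $\Pol_d$ is then a subspace $W'$ of dimension $k$. By (\ref{cond}) and (\ref{bil}), it satisfies the hypothesis of Lemma \ref{mink} with $m=p-k+1$. We obtain the polynomial $V$ of (II), with $\|V\|\le e^{\theta p}$. We determine the types of $V$, of $R_V$, and of $R_S$ for a suitable $S$.

The leading coefficient of $V$ has modulus at least one, and ${\rm cap}\,K=1$. So by (\ref{bw}) $V$ has type $((1-t)p,C\eps)$.

Since $H_p\ne0$ and $\deg V<p$, the first index $m'$ with $L(x^{m'}V)\neq0$ satisfies $p-k<m'<p$. This moment is an integer, and it is the leading coefficient of $R_V$ at infinity. So by (\ref{rem}) $R_V$ has type $(-m'-1,C\eps)$.

Assume that $|L(ST)|\le e^{-2\theta p}\|S\|\|T\|$ for all $S\in W$ and $T\in\Pol_{p-1}$. Then Lemma \ref{mink} applies to $W'$ with $m=p$ and gives a null vector of $U_0$, which is impossible. Hence we can choose $S\in W$ of norm one for which this inequality fails for some $T$. By (\ref{dual1}), (\ref{cond}) and (\ref{rem}), $R_S$ has type $(-p+k,C\eps)$.

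In the expression $B=SR_V-VR_S$ the terms containing $f$ cancel, so $B$ is a polynomial. Its behavior at infinity shows that $\deg B\le2k$. It is not zero, because otherwise $r_p=f-R_S/S=f-R_V/V$ would have fewer than $p$ poles. Put $\beta=p^{-1}\log\max_\Gamma|B|$. The upper bounds above give $\beta\le C\eps$. We have
\begin{equation}S=\frac{B+VR_S}{R_V}.\label{wr}\end{equation}
By (\ref{low}) and (\ref{type}), the three functions
$$p^{-1}\log|B|-\beta,\qquad p^{-1}\log|VR_S|+tg,\qquad p^{-1}\log|R_V|+g$$
have norm at most $C\eps$ in $L^1(X)$. They are therefore bounded by $\lambda=\eps^{2/3}$ outside a subset of $X$ of area $C\eps^{1/3}$.

The function $g$ is harmonic and not constant, so it has finitely many critical points near $X$, each of finite order. Hence $\{z\in X:|g-a|\le s\}$ has area at most $Cs^\alpha$, uniformly in $a$. As $\lambda/t\le\eps^{1/3}$, the set where $|\beta+tg|\le3\lambda$ has area at most $C\delta^\alpha$.

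Outside these two sets, one term in the numerator of (\ref{wr}) exceeds the other in modulus by a factor at least $e^{\lambda p}\ge2$. Thus
$$p^{-1}\log|S|=g+\max\{\beta,-tg\}+O(\lambda)$$
there. On the two exceptional sets we use the Cauchy--Schwarz inequality. Indeed $g+\max\{\beta,-tg\}$ is bounded on $X$, and $p^{-1}\log|S|$ is bounded in $L^2(X)$ by (\ref{low}), since $1\le\max_\Gamma|S|\le e^{Cp}$. This proves (\ref{prof}). Replacing $\beta$ by $\min\{\beta,0\}$ adds at most $C\eps$ to the error. $\Box$

\begin{teo}\label{conv}
Let $K$ be a compact set of capacity one with connected complement $\Omega$. Let $f$ be holomorphic in $\Omega$, with integer coefficients $a_k$. For every compact $X\subset\Omega$ and every $\eta>0$, the set
$$\{z\in X:\ |f(z)-r_p(z)|>e^{-p(g(z)-\eta)}\}$$
can be covered by discs the sum of whose radii tends to zero as $p\to\infty$. In particular $r_p\to f$ in measure on $X$.

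If $K$ is the closed unit disc and $a_k=O(e^{k^\gamma})$ for some $\gamma<1$, then
$$\limsup_{p\to\infty}|f(z)-r_p(z)|^{1/p}\le|z|^{-1}$$
for all $|z|>1$ outside a set of Hausdorff dimension zero.
\end{teo}

\prf We first show that the polynomial of Lemma \ref{dich} satisfies
\begin{equation}|S|\ge\exp(-C\delta^\alpha p)\label{lower}\end{equation}
on $X$, outside at most $Cp^2$ discs the sum of whose radii is at most $\exp(-\delta^{-\alpha})$.

The function $u=\max\{g+\beta,(1-t)g\}$ is nonnegative and has a bounded Lipschitz constant near $X$. Apply (\ref{prof}) on a compact neighborhood of $X$, and write its right side as $Cs^3$, where $s\ge\sqrt\delta$ is a power of $\delta$. The submean inequality on discs of radius $s$ gives $p^{-1}\log|S|\le u+Cs$ near $X$. Moreover every disc of radius $s$ centered in $X$ contains a point $z_0$ where $p^{-1}\log|S|\ge u-Cs$.

We use Cartan's estimate \cite[Lect.11]{levin}. If $F$ is holomorphic and $|F|\le e^M|F(z_0)|$ in $|z-z_0|\le2e\rho$, then $|F|\ge|F(z_0)|e^{-M\log(C/h)}$ in $|z-z_0|\le\rho$, outside discs with sum of radii at most $h\rho$. There are no more of these discs than zeros of $F$. Take $\rho=2s$, $M=Csp$ and $h=\exp(-s^{-1/2})$, and cover $X$ by $Cs^{-2}\le Cp$ discs of radius $s$. This gives (\ref{lower}), with a smaller $\alpha$.

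We may assume that $f$ is not rational. Let $p'$ be the largest normal index not exceeding $p$, so that $p'\to\infty$. Fix $\delta$, use case (a), and let $S$ be the polynomial of Lemma \ref{dich} for $(p',\delta)$. Since $Q_{p'}$ satisfies (\ref{pade}), we have
\begin{equation}f-r_p=R_S/S,\qquad L(x^jS)=0\quad\mbox{for }j\le p-\lceil\eps p'\rceil .\label{err}\end{equation}
By (\ref{rem}), $|R_S|\le e^{-pg+C\eps p}$ on $X$. Together with (\ref{lower}) this proves the first statement, because $\delta$ is arbitrary.

For the second statement we may assume $\gamma>0$. Use case (b) at the index $p'$, with $\delta$ a constant multiple of $p'^{\,\gamma-1}$. The exceptional set in (\ref{lower}) then consists of $O(p'^2)$ discs of radii at most $\exp(-p'^{\,\kappa})$, for some $\kappa>0$. The sum over $p'$ of any positive power of these radii is finite. So the points that belong to infinitely many exceptional sets form a set of Hausdorff dimension zero. Formula (\ref{err}) still holds with $L$ and $R_S$ formed from the whole sequence $a_k$. The coefficients of $S$ are bounded by one, and the series for $R_S$ gives $|R_S(z)|\le|z|^{-p}e^{o(p)}$. It remains to exhaust $|z|>1$ by countably many sets $X$. $\Box$

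The rate in Stahl's theorem is twice the one just obtained. Whether it holds depends only on the normal indices.

\begin{teo}\label{rate}
Let $K$ and $f$ be as in the first part of Theorem \ref{conv}, with $f$ not rational, and let $p_1<p_2<\dots$ be the normal indices. Then
$$|f-r_p|^{1/p}\to e^{-2g}$$
in capacity on compact subsets of $\Omega$ if and only if $p_{j+1}/p_j\to1$.
\end{teo}

\prf The approximants of orders $p_j$ and $p_{j+1}-1$ coincide and $g>0$, so the condition is necessary.

Assume that it holds. It is then enough to consider normal indices $p$. Fix a small $\delta$ and use case (a). Alternative (II) of Lemma \ref{dich} would give $H_j=0$ for $(1-c)p<j\le p-k$. As $\eps=c^3<c$, this is impossible for large $p$. Hence (I) holds, and on $X$
$$|f-r_p|\le e^{-pg+C\eps p}/|S|,\qquad S\mbox{ of type }(p+k,Cc).$$

Now take $W=Q_p\Pol_{k-1}$, $d=p+k-1$ and $m=\lfloor(1+c)p\rfloor$. If Lemma \ref{mink} applied, it would give $H_j=0$ for $p+k\le j\le m$, which is again impossible. So its hypothesis fails for some $S_1\in W$ of norm one. By (\ref{dual1}), (\ref{cond}) and (\ref{rem}), $R_{S_1}$ has type $(-p+k,Cc)$. By (\ref{bw}), on $X$,
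$$|f-r_p|\ge|R_{S_1}|\,e^{-pg-C\eps p}.$$
Apply (\ref{cap}) to $S$ and to $R_{S_1}$, and let $\delta\to0$. $\Box$

For example, every index is normal for the Thue--Morse sequence with values $\pm1$ \cite{apww}, so Theorem \ref{rate} applies to it.

We turn to the poles, and take for $K$ the closed unit disc. Measures are considered on the Riemann sphere. We denote by $\lambda_\rho$ the uniform probability measure on $|z|=\rho$, which is a point mass when $\rho$ is $0$ or $\infty$.

\begin{teo}\label{three}
For each $p$ in an infinite set, let integers $a_0,\dots,a_{2p-1}$ be given, which may depend on $p$. Assume that $\max|a_k|\le e^{o(p)}$ and $\det U_0\det U_1\ne0$. Then every weak limit point of the normalized counting measure of the generalized eigenvalues of $[U_1,U_0]$ has the form
$$\nu=t_-\lambda_{\rho_-}+t_0\lambda_1+t_+\lambda_{\rho_+},\qquad0\le\rho_-<1<\rho_+\le\infty .$$
\end{teo}

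\prf Use case (b) with $\delta\to0$. Pass to a subsequence along which the measures tend to $\nu$, the same alternative of Lemma \ref{dich} holds, and $t$ and $\beta$ converge in $[0,1]$ and $[-\infty,0]$. Denote the limits by the same letters. Then, in $L^1_{\rm loc}(|z|>1)$,
$$p^{-1}\log|S|\to u=\max\{\log|z|+\beta,\ (1-t)\log|z|\}.$$
The polynomials $S$ and $Q_p$ have the same zeros, up to $o(p)$ of them. So $\nu=\Delta u/2\pi$ in $1<|z|<\infty$. By Jensen's formula, $\nu(|z|<\rho)$ is the slope of $u$ as a function of $\log\rho$, for almost every $\rho>1$. Hence the restriction of $\nu$ to $1<|z|\le\infty$ is $t\lambda_{\exp(-\beta/t)}$ if $t>0$ and $\beta<0$, and it is zero otherwise.

Reversing the order of the data exchanges $\det U_0$ and $\det U_1$, and replaces each eigenvalue by its reciprocal. This gives the restriction of $\nu$ to $|z|<1$.

It remains to show that $\nu$ is uniform on the unit circle. After the addition of suitable constants, $p^{-1}\log|Q_p|$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $v$ with $\Delta v=2\pi\nu$. By (\ref{low}) applied to $A$, the difference $v-u$ is constant in $|z|>1$. In the same way $v$ is radial in $|z|<1$. So $v$ is radial almost everywhere, and $\nu$ is invariant under rotations. $\Box$

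The proof shows two more facts, which will be used below. First, if $t_+>0$, alternative (II) holds along the subsequence and $(\deg V)/p\to1-t_+$. The same is true for $t_-$ and the reversed data. Second, let $M(\rho)=\max_{|z|=\rho}|Q_p|$. As $v$ is radial and continuous away from the origin, Hartogs' lemma gives
\begin{equation}\frac1p\log\frac{M(\rho)}{M(1)}\to v(\rho)-v(1)=\int_1^\rho\nu(|z|<s)\,\frac{ds}s .\label{max}\end{equation}

For a fixed sequence $a_k$, let $\nu_p$ be $1/p$ times the counting measure of the nonzero poles of $r_p$, and let $m_p\le1$ be its mass. When $U_0$ and $U_1$ are nonsingular, $m_p=1$ and $\nu_p$ is the measure of Theorem \ref{three}.

\begin{teo}\label{dens}
Let $a_k$ be integers with $\limsup|a_k|^{1/k}\le1$. Then every weak limit point of $\nu_p$ is invariant under rotations, and $\nu_p-m_p\lambda_1\to0$ weakly along a set of orders $p$ of density one.
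\end{teo}

\prf We may assume that $f$ is not rational. Write the denominator of $r_p$ as $Q_{p'}=z^sQ^*$, with $Q^*(0)\ne0$ and $d=\deg Q^*$. The first $2p'$ coefficients of $r_p$ are the $a_k$. From the index $s$ on, its coefficients have a minimal recurrence with characteristic polynomial $Q^*$. Hence $H_d^{(s)}H_d^{(s+1)}\ne0$, and $Q^*$ is the denominator for the data $a_s,\dots,a_{s+2d-1}$. Along any subsequence on which $d/p$ is bounded below, Theorem \ref{three} applies to these data. This proves the first statement.

Fix $\tau>0$, and call $p$ bad if $\nu_p$ gives mass more than $\tau$ to the set $|\log|z||>\tau$. By the first statement and a diagonal argument, it is enough to show that the bad orders have density zero.

We claim that $p-d=o(p)$ for bad $p$. Let $L_s$ be the functional of case (b) for the data $a_s,\dots,a_{s+2p-1}$, with $\delta\to0$. Then $L_s(x^jQ^*)=0$ for $j<p$. Suppose that $d+k\le p$. Since $H^{(s)}_d\ne0$, the solutions $V\in\Pol_{d+k-1}$ of $L_s(x^jV)=0$, $j<d$, form a space of dimension $k$, which is therefore $Q^*\Pol_{k-1}$. By Lemma \ref{mink}, $Q^*$ divides a nonzero integer polynomial $V$ with $\|V\|\le e^{o(p)}$. The highest and lowest nonzero coefficients of $V$ have modulus at least one. So Jensen's formula gives $\sum|\log|\zeta||\le2\log\|V\|=o(p)$, the sum being over the nonzero zeros of $V$. For large $p$ this means that $p$ is not bad, and the claim follows. In particular $s=o(p)$ for bad $p$.

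By the first remark after Theorem \ref{three}, for every large bad $p$ alternative (II) holds with $\deg V<(1-\tau/3)d$, either for the data $a_s,\dots,a_{s+2d-1}$ or for their reversal. Accordingly, one of the two sequences
$$H_j^{(s)},\qquad H_j^{(s+2d-2j+1)}$$
vanishes for $(1-\tau/3)d\le j\le d-o(p)$.

Place each determinant $H_j^{(i)}$ at the point $(i+j-1,j)$ of the plane, with $a_k=0$ for $k<0$, and discard the columns to the left of the first nonzero $a_k$. By the block theorem \cite{gragg}, the vanishing entries form disjoint squares with sides parallel to the axes, each completely bordered by nonvanishing entries. The zeros just found lie on a diagonal segment, so they belong to one square of side at least $\tau p/4$. This square is at distance $o(p)$ from the nonvanishing entry $H_d^{(s)}$, which in turn is at distance $o(p)$ from the point $(p-1,p)$. Thus $(p-1,p)$ is within $o(p)$ of the boundary of such a square.

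For $P\le p\le2P$ only $O(\tau^{-2})$ disjoint squares of this size can occur. Only $o(P)$ of the points $(p-1,p)$ are within $o(P)$ of the boundary of a given square. So there are $o(P)$ bad orders between $P$ and $2P$. $\Box$

For a random process $\{\ba_k\}$ define the condensed density, as a measure, by $h_n=E[\nu_p]$, $n=2p$. This agrees with the definition in \cite{bar12} when $U_0$ and $U_1$ are almost surely nonsingular.

\begin{coro}\label{stat}
Let $\{\ba_k\}$ be a stationary process with integer values and $E[\log^+|\ba_0|]<\infty$. Then every weak limit point of $h_n$ is invariant under rotations, and $h_{2p}-E[m_p]\lambda_1\to0$ weakly along a deterministic set of orders of density one.
\end{coro}

\prf By the Borel--Cantelli lemma, Theorem \ref{dens} applies to almost every realization. Dominated convergence gives the first statement. It also shows that, for every $\tau>0$, the Ces\`aro means of $h_{2p}(|\log|z||>\tau)$ tend to zero. This gives the second statement. $\Box$

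\section{Examples}

The first example shows that capacity one in Theorem \ref{conv} cannot be replaced by any larger number. It is an integer version of the constructions in \cite{rak,lub83}. Fix $N\ge1$ and a small $\kappa>0$. Suppose that $f_m=\sum_{k<m}a_kz^{-k-1}$ has been chosen. Take $p$ so large that $p-Nl\ge m$, where $l=\lfloor\kappa p\rfloor$, and put
$$r=f_m+z^{-p}(1-2z^{-N})^{-l}.$$
This rational function has degree at most $p$ and integer coefficients. Let $a_k$, $m\le k<2p$, be its coefficients. Then $r_p=r$, whatever the later $a_k$ are, and we repeat the step with $m=2p$. The new nonzero coefficients are $a_k=\binom{l+j-1}{j}2^j$ with $k+1=p+Nj\ge2Nj$. So for small $\kappa$ the function $f$ is holomorphic in $|z|>2^{2/(3N)}$. Along the chosen orders, however, $r_p\to\infty$ uniformly on a fixed small disc around the point $2^{1/N}$.

The second example shows that in Theorem \ref{conv} the rate is best possible and that convergence in capacity can fail. Let
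$$f=\sum_jz^{-n_j}(1-2/z),$$
where $n_j$ increases very fast. Write the $j$-th partial sum as $f_j=P/z^d$, with $d=n_j+1$, and put $p=n_{j+1}-d$. Then $r_{p-1}=f_j$, and $|f-f_j|^{1/p}\to1/|z|$ for $|z|>1$, $z\ne2$. This settles the rate.

Next let $B\in\Pol_{d-1}$ solve $PB\equiv-1\pmod{z^d}$, and put
$$Q=B+z^d\,\frac{z^{p-d+1}-2^{p-d+1}}{z-2}.$$
The function $f_j+1/(z^dQ)$ has denominator $Q$ and differs from $f$ by $O(z^{-2p-1})$, so it is $r_p$. The lemniscate $\{|z^dQ|\le1\}$ has capacity one. The polynomial $B$ does not depend on $n_{j+1}$. Hence, for $n_{j+1}$ large, the lemniscate is contained in the union of the disc $|z|\le1/j$ and the annulus $3/2\le|z|\le5/2$. By the subadditivity of capacity \cite{rans}, its part in the annulus has capacity bounded below. On this part $|r_p-f_j|\ge1$, while $f_j\to f$ uniformly.

The last two examples concern stationarity. The first of them shows that the exceptional orders in Corollary \ref{stat} are needed.

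\begin{teo}\label{bin}
There is a stationary ergodic process with values in $\{0,1\}$ such that
$$\limsup_{n\to\infty}h_n(|z|>1.05)\ge\frac1{10}.$$
This remains true if only the realizations with $\det U_0\det U_1\ne0$ are counted.
\end{teo}

\prf Let $q_1=8$, and let $q_j$ be a very large multiple of $2q_{j-1}$. Let $\omega$ be distributed by Haar measure on the inverse limit of the groups $\mathbb Z/q_j\mathbb Z$. Define level $j$ to be the indicator of the set of $k$ such that $k+\omega-q_j/2$ is congruent to $0$, $1$ or $3$ modulo $q_j$. The levels have disjoint supports. Their sum $\ba_k$ is a function of $\omega+k$, hence a stationary ergodic binary process.

Fix $j$. The sum of the levels below $j$ is periodic. Let $V$ be the monic polynomial of its minimal recurrence, and let $d=\deg V$. This polynomial divides $z^{q_{j-1}}-1$ and does not depend on $\omega$. Put $p=q_j-d-3$.

Consider the event that a pattern of level $j$ starts at an index $u\in[0,p/2]$, and that no higher level occurs in $[0,3q_j)$. Its probability tends to $1/2$. On this event put $s=u+4$ and $b_i=L(x^iV)$. Only level $j$ contributes to $b_i$, and
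$$b_{s-1}\ne0,\qquad b_s=\dots=b_{s+p-2}=0,\qquad b_{s+p-1}=1 .$$
The next values $b_{s+p-1+l}$, $0\le l\le p$, are the coefficients of
$$G(w)=(1+w+w^3)\,w^dV(1/w).$$
Let $Q=\sum c_lz^l$ be a nonzero solution of (\ref{pade}). Then $\sum_lc_lb_{i+l}=0$ for $0\le i<p-d$. The equations with $i\ge s$ say that
\begin{equation}\sum_lc_{p-l}w^l\equiv c_p/G(w)\pmod{w^{J+1}},\qquad J=p-d-s\ge p/3 .\label{top}\end{equation}

Suppose that $c_p=0$. Then $\deg Q<s+d$ by (\ref{top}). The equations $L(x^iQ)=0$, $s\le i<s+d$, involve only samples lying between two patterns of level $j$. So $Q$ annihilates the sum of the lower levels at $d$ consecutive places, and hence everywhere. Thus $Q=AV$ with $\deg A<s$. If $x^l$ is the lowest power occurring in $A$, then $L(x^{s-1-l}Q)$ is a nonzero multiple of $b_{s-1}$, contrary to (\ref{pade}). Therefore $c_p\ne0$.

This argument needs only $1\le s<p-d$. Reversal of the data replaces $s$ by $p-d-s+1$, which is in the same range, so it gives $c_0\ne0$ as well. Hence $U_0$ and $U_1$ are nonsingular.

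The zero of $G$ nearest to the origin is the simple real zero $-1/\tau$ of $1+w+w^3$, where $\tau=1.465\dots$. So the $l$-th Taylor coefficient of $1/G$ has modulus asymptotic to a constant times $\tau^l$. The polynomial $G$ is fixed before $q_j$ is chosen. If the $q_j$ grow fast enough, (\ref{top}) gives $|c_{p-l}|\le|c_p|\tau^le^{o(p)}$ for $l\le J$, and $M(1)\ge|c_{p-J}|\ge|c_p|\tau^Je^{-o(p)}$. The other coefficients are bounded by $M(1)$. It follows that
$$M(\tau)\le M(1)\,\tau^{p-J}e^{o(p)}.$$
By (\ref{max}), every limit $\nu$ of the eigenvalue distributions of such realizations satisfies
$$\int_1^\tau\nu(|z|<\rho)\,\frac{d\rho}\rho\le\frac23\log\tau .$$
Hence $\nu(|z|<\tau^{1/6})\le4/5$. As $\tau^{1/6}>1.06$ and the event has probability tending to $1/2$, the result follows. $\Box$

Without quantization, even concentration along a set of density one fails.

\begin{teo}
There is a bounded real stationary ergodic process for which $h_{2p}$ tends to the point mass at the origin along a set of orders of upper density one.
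\end{teo}

\prf Let $q_1=1$ and $q_j=j^3q_{j-1}$, and take $\omega$ as before. Level $j$ will be the sequence $\eps_j\theta_j^{\,u^2}$, where $u\in[0,q_j)$ is the residue of $k+\omega$ modulo $q_j$. Here $\eps_j$ and $\theta_j$ are small positive numbers, chosen inductively with $\sum\eps_j<\infty$. The process is the sum of the levels.

Let $V$, of degree $d\le q_{j-1}$, be the minimal polynomial of the sum of the levels below $j$. Let $L_0$ be the functional of this sum, and $\eps_jL_1$ that of level $j$. Take $jq_{j-1}\le p\le q_j/j$. With probability at least $1-2/j$, the residues of the first $2p$ indices are $u,u+1,\dots,u+2p-1$ for some $u\ge0$. We work on this event.

Write a monic $Q$ of degree $p$ as $AV+B$ with $\deg B<d$. For the functional $L_0+\eps_jL_1$, the equations (\ref{pade}) are equivalent to
$$L_0(x^iB)+\eps_jL_1(x^iQ)=0\quad(i<d),\qquad L_1(x^iVQ)=0\quad(i<p-d).$$
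For $\eps_j=0$ the first group gives $B=0$. The second group is then the Pad\'e system of order $p-d$ for $A$, with moments
$$L_1(x^iV^2)=V(0)^2\,\theta_j^{(u+i)^2}(1+o(1)),\qquad\theta_j\to0 .$$
By strict convexity of the square, each maximal minor of this system is asymptotic to its antidiagonal term. The minor without the last column is of larger order than all the others. Hence the system is nonsingular and $A\to z^{p-d}$ as $\theta_j\to0$.

Only finitely many values of $p$ and of $\omega$ modulo $q_j$ are involved. We can therefore choose $\theta_j$, and then $\eps_j$, so that in all these cases $p$ is normal and $p-d$ zeros of $Q_p$ lie in $0<|z|<1/j$. By continuity this persists if the later $\eps_i$ are small enough. The union of the intervals $[jq_{j-1},q_j/j]$ has upper density one, and $d/p\le1/j$ on the $j$-th interval. $\Box$

\end{document}
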